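# The Optimal Tube in Monomial SV Regression: Uniqueness and Sharp Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the asymptotic efficiency of Support Vector regression (SVR) with the monomial cost $|\cdot|_\epsilon^q$ in the location model. For polynomial noise of integer degree $p$, Shilton, Lai and Palaniswami proved that the optimal tube width is zero if $p=q$ and positive if $p>q$, and conjectured that it is zero if $p<q$. We show that, for every real $q\ge1$ and all regular symmetric noise with strictly convex reciprocal score, the efficiency is strictly unimodal in $\epsilon$. This leads to a proof of the conjecture, and to uniqueness of the optimum, for all real $p,q\ge1$. We then bound the efficiency at the optimum, showing that polynomial noise is least favourable in a nonparametric class. As $p$ increases from $q$ to infinity, the optimal efficiency falls strictly from $1$ to an explicit constant $\gamma_q>0$. In particular, optimally tuned standard SVR has efficiency above $0.662$ for all $p\ge1$, and optimally tuned quadric SVR has efficiency above $0.911$ for all $p\ge2$, whereas the efficiency of least squares tends to zero.

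## I. Introduction

Support Vector regressors [1] fit data with a cost that ignores residuals smaller than a tube width $\epsilon$. The width may be set directly ($\epsilon$-SVR) or through a scale-free parameter $\nu$ ($\nu$-SVR [2]). Smola et al. [3] proposed choosing it to maximise the asymptotic efficiency of the associated location estimator. The resulting predictions were tested in [5], and a different simplified model was examined in [6].

Shilton, Lai and Palaniswami [4] extended this analysis to the $q$th power of the $\epsilon$-insensitive cost. For noise with density proportional to $\exp(-|x|^p)$ and integers $p,q$, they proved that $\epsilon=0$ is optimal when $p=q$ and is not optimal when $p>q$ [4, theorems 9 and 10]. For $p<q$ they showed that $\epsilon=0$ is a local maximum and conjectured that it is global [4, conjecture 11]. We know of no later proof. Their analysis takes place at $\epsilon=0$, so it also leaves open whether a positive optimum is unique, how it moves with $p$ and $q$, and how much efficiency it achieves.

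There is related work in statistics. For $q=1$ the efficiency is that of the average of two symmetric sample quantiles. Mosteller [7] optimised this for Gaussian noise, and Eubank [8] gave conditions for uniqueness of optimal quantile spacings. Loh [9] and Capéraà [10] compared the efficiencies of various estimators and tests using tail orderings. Feng et al. [11] optimise efficiency over all convex costs. For log-concave noise their optimum is the maximum-likelihood cost, which does not tell us what is lost by keeping $q$ fixed and tuning only the tube.

The present paper proves the conjecture and answers the three further questions, for real exponents and as a consequence of theorems on general noise. As in [3], [4], all results concern the unregularised location model.

Section II states the general results for $\epsilon$-SVR, and section III transfers unimodality to $\nu$-SVR. Section IV treats polynomial noise, and section V evaluates the constants. The longer proofs are in appendix I.

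## II. $\epsilon$-SV Regression

Fix a real order $q\ge1$ and write $a=q-1$. We use the convention $y_+^0=\mathbf 1\{y>0\}$. Given $z_i=b_0+X_i$, where the $X_i$ are i.i.d. with density $f$, the monomial $\epsilon$-SVR estimate of $b_0$ minimises $\sum_i(|z_i-b|-\epsilon)_+^q$.

We call $f$ *regular* (for order $q$) if:

- $f$ is even, positive and continuous;
- the score $s=-f'/f$ is positive and $C^1$ on $(0,\infty)$, with a finite right limit $s(0)$;
- $J=\int_0^\infty s^2f\,dx$ and $\int_0^\infty x^{2a}f\,dx$ are finite.

Put $g=sf=-f'$. The asymptotic efficiency relative to the Cramér–Rao bound is, after an integration by parts in [4, eq. (13)]:

$$
e_q(\epsilon)=\frac{\left(\int_\epsilon^\infty(x-\epsilon)^a g(x)\,dx\right)^2}{J\int_\epsilon^\infty(x-\epsilon)^{2a}f(x)\,dx}. \tag{1}
$$

This is unchanged if $f$ is multiplied by a constant, or if the noise and $\epsilon$ are rescaled together.

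We use two other forms of (1). First, let $P$ be the probability measure $s^2f\,dx/J$ on $(0,\infty)$. Minimising a quadratic in $\lambda$ gives the familiar projection identity (see, for example, [11]):

$$
1-e_q(\epsilon)=\min_{\lambda>0}\int(1-W)^2\,dP,\qquad W(x)=\frac{\lambda(x-\epsilon)_+^a}{s(x)}. \tag{2}
$$

Since $W=0$ on $(0,\epsilon)$,

$$
0<e_q(\epsilon)\le P\big((\epsilon,\infty)\big). \tag{3}
$$

Second, for $t\ge0$ and $-1<\alpha\le2a+1$ define

$$
M_\alpha(t)=\int_0^\infty y^\alpha g(t+y)\,dy.
$$

These functions are finite and continuous, and $M_0=f$. For $\alpha>0$, Tonelli's theorem gives

$$
M_\alpha(t)=\alpha\int_0^\infty y^{\alpha-1}f(t+y)\,dy,\qquad M_\alpha'=-\alpha M_{\alpha-1}. \tag{4}
$$

Write $h_\alpha=-M_\alpha'/M_\alpha$ wherever the derivative exists. Then

$$
e_q=\frac{(2a+1)M_a^2}{JM_{2a+1}},\qquad \frac{e_q'}{e_q}=h_{2a+1}-2h_a. \tag{5}
$$

So on $(0,\infty)$ the derivative $e_q'$ has the sign of $R-2$, where $R=h_{2a+1}/h_a$. By (3) and continuity, the maximum $e_q^*(f)=\max_{\epsilon\ge0}e_q(\epsilon)$ exists.

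### A. Asymptotically Optimal Selection of $\epsilon$

**Theorem 1:** Let $f$ be regular for order $q$, with $1/s$ strictly convex on $(0,\infty)$.

1. There is $\epsilon_{\rm opt}(q)\ge0$ such that $e_q'>0$ on $(0,\epsilon_{\rm opt})$ and $e_q'<0$ on $(\epsilon_{\rm opt},\infty)$.
2. $\epsilon_{\rm opt}=0$ if and only if $e_q'(0)\le0$.
3. If $f$ is also regular for order $q'>q$, then $\epsilon_{\rm opt}(q')\le\epsilon_{\rm opt}(q)$, with strict inequality unless $\epsilon_{\rm opt}(q)=0$.

The hypothesis covers polynomial noise of degree $p>1$ and logistic noise, where $1/s=\coth(x/2)$. It also covers Student noise with $k>2q-2$ degrees of freedom, where $1/s=(x+k/x)/(k+1)$. For the quadric cost ($q=2$), part 2 and (5) say that a tube improves on least squares exactly when $\mathbb E|X|>2f(0)\,\mathbb EX^2$.

Log-concavity of $f$ would not suffice, for any $q$. Take $f\propto\exp(-|x|-|x/L|^n)$. As $n\to\infty$, the ratio $M_a^2/M_{2a+1}$ converges at each $t<L$ to the same ratio for $e^{-|x|}\mathbf 1\{|x|<L\}$, computed from (4) and $M_0=f$. For large $L$ this limit is smaller at $t=1$ than at $t=0$, by a factor close to $\exp(-1)$. It also grows like $(L-t)^{-1}$ as $t\uparrow L$. Hence $e_q$ is not unimodal for suitable $L$ and $n$.

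### B. Comparison of Orders

**Theorem 2:** Let $1\le q<q'$. Suppose that $f$ is regular for order $q'$, that $s(0)=0$, and that $s^{1/(q'-1)}$ is convex. Then for every $\epsilon>0$ there is $\epsilon'\ge0$ with $e_{q'}(\epsilon')>e_q(\epsilon)$.

### C. Least Favourable Noise

For $1\le p<\infty$ let $f_p(x)=\exp(-|x|^p)$, with score $s_p$, and put $\theta=1/p$. Substituting $u=x^p$ and $v=\epsilon^p$ in (1), the efficiency for $f_p$ becomes

$$
\mathcal E_q(\theta,v)=\frac{\left(\int_v^\infty y^a e^{-u}\,du\right)^2}{\Gamma(2-\theta)\int_v^\infty y^{2a}u^{\theta-1}e^{-u}\,du},\qquad y=\frac{u^\theta-v^\theta}{\theta}. \tag{6}
$$

With $y=\log(u/v)$ at $\theta=0$, this is continuous on $[0,1]\times(0,\infty)$ by dominated convergence. Define $e^*_{p,q}=e_q^*(f_p)$ and

$$
e^*_{\infty,q}=\gamma_q=\sup_{v>0}\frac{\left(\int_v^\infty\log^{q-1}(u/v)\,e^{-u}\,du\right)^2}{\int_v^\infty\log^{2q-2}(u/v)\,u^{-1}e^{-u}\,du}>0. \tag{7}
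$$

The case $\theta=0$ corresponds to the Gumbel profile $f_\infty(x)=\exp(-e^x)$, $s_\infty(x)=e^x$, on the whole real line, with real width $t$ and $v=e^t$. Although $f_\infty$ is not integrable, $s_\infty^2f_\infty\,dx$ is a probability measure on $\mathbb R$ and (2) holds for it. We write $P_p$ for the measure $P$ belonging to $f_p$. Under $P_p$, the variable $u=-\log f_p$ has the Gamma distribution with shape $2-\theta$.

For $1\le q<p\le\infty$, let $\mathcal N(q,p)$ be the class of regular densities satisfying:

- **(A)** $s^{1/(p-1)}$ is concave on $(0,\infty)$. For $p=\infty$ this means that $\log s$ is concave.
- **(B)** If $q>1$, then $s(0)=0$ and $s^{1/(q-1)}$ is convex.

Informally, this is noise whose degree lies between $q$ and $p$.

**Theorem 3:** Let $f\in\mathcal N(q,p)$. For every $v>0$ there is $\epsilon\ge0$ with $e_q(\epsilon)\ge\mathcal E_q(1/p,v)$. The inequality can be made strict if the concavity in (A) is strict. In particular,

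$$
e_q^*(f)\ge e^*_{p,q}.
$$

The bound is best possible. For finite $p$ it is attained by $f_p$, and for $p=\infty$ it is approached by polynomial noise of increasing degree (theorem 6). For example, taking $q=1$ and $p=2$, Mosteller's Gaussian efficiency of about $0.81$ [7] is a lower bound for all regular noise with concave score.

## III. $\nu$-SV Regression

Monomial $\nu$-SVR adds $\nu\epsilon^q$ to the average cost and also minimises over $\epsilon$. Asymptotically the two parameters are related by [4, eq. (23)]:

$$
\nu(\epsilon)=\mathbb E\big(|X|/\epsilon-1\big)_+^a. \tag{8}
$$

As in [4], the efficiency assigned to $\nu$ is that of the corresponding $\epsilon$. Put $\nu(0)=1$ if $q=1$ and $\nu(0)=\infty$ if $q>1$.

**Theorem 4:** Under the hypotheses of theorem 1, let $\nu_{\rm opt}=\nu(\epsilon_{\rm opt})$. The efficiency is strictly increasing in $\nu$ on $(0,\nu_{\rm opt})$ and strictly decreasing on $(\nu_{\rm opt},\nu(0))$.

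*Proof:* Since $f>0$, the function (8) is strictly decreasing. By dominated and monotone convergence it is a continuous bijection from $(0,\infty)$ onto $(0,\nu(0))$. Now apply theorem 1. ∎

## IV. Performance for Polynomial Noise

Throughout this section $f=f_p$, and $p,q\ge1$ are real. We write $\Psi=\Gamma'/\Gamma$, which is strictly increasing on $(0,\infty)$.

### A. Asymptotically Optimal Selection of $\epsilon$

The first part of the next theorem contains conjecture 11 of [4].

**Theorem 5:**

1. If $p\le q$, then $e_q$ is strictly decreasing on $[0,\infty)$.
2. If $p>q$, then $e_q$ increases strictly up to a unique $\epsilon_{\rm opt}>0$ and decreases strictly thereafter.
3. On the region $p>q$, the quantity $v_{p,q}=\epsilon_{\rm opt}^p$ is strictly decreasing in $q$ and strictly increasing in $p$.

*Proof:* If $p=1$, then $M_\alpha(t)=\Gamma(\alpha+1)e^{-t}$, so $e_q'/e_q=-1$. If $p>1$, theorem 1 applies and we need only the sign of $e_q'(0)$, which was found in [4] for integer exponents.

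For $a=0$ we have $h_0(0)=s(0)=0$, so $e_q'(0)>0$. For $a>0$, (4) gives

$$
R=\frac{2a+1}{a}\,\frac{M_{2a}M_a}{M_{2a+1}M_{a-1}}. \tag{9}
$$

Since $M_\alpha(0)=\Gamma(1+\alpha\theta)$,

$$
R(0)=2\,\frac{G(1+(a-1)\theta)}{G(2a\theta)},\qquad G(z)=\frac{\Gamma(z+\theta)}{\Gamma(z)}.
$$

The function $G$ is strictly increasing, and the first argument minus the second is $1-q/p$. Hence $e_q'(0)$ has the sign of $p-q$, which proves parts 1 and 2.

Monotonicity in $q$ is part 3 of theorem 1. For monotonicity in $p$, regard $R$ as a function of $(\theta,v)$, with $t=v^\theta$. The proof of theorem 1 shows that $R$ is strictly decreasing in $v$, and $v_{p,q}$ solves $R=2$. It therefore suffices to show that $R$ is strictly decreasing in $\theta$.

If $a=0$, then $1/R=\int_0^\infty(1+r/v)^{\theta-1}e^{-r}\,dr$, which is strictly increasing in $\theta$. If $a>0$, differentiate $M_\alpha=\int_v^\infty(u^\theta-v^\theta)^\alpha e^{-u}\,du$ under the integral sign. This gives $\partial_\theta\log M_\alpha=-pK(\alpha)$, where $K$ is the function of theorem 8 (appendix I) for the strictly concave function

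$$
\eta(y)=t\log t-(t+y)\log(t+y).
$$

By (9) and part 3 of that theorem,

$$
\partial_\theta\log R=p\big[K(2a+1)-K(2a)-K(a)+K(a-1)\big]<0. \qquad ∎
$$

### B. Efficiency at the Optimum

**Theorem 6:** We have $e^*_{q,q}=1$. Furthermore:

1. For fixed $p$, $e^*_{p,q}$ is strictly increasing in $q$ on $[1,p]$ and strictly decreasing on $[p,\infty)$.
2. For fixed $q$, $e^*_{p,q}$ is strictly increasing in $p$ on $[1,q]$ and strictly decreasing on $[q,\infty)$.
3. As $p\to\infty$, $e^*_{p,q}\to\gamma_q$, and $v_{p,q}$ increases to a finite maximiser $v_q$ of (7).

Consequently $e^*_{p,q}>\gamma_q$ for all finite $p\ge q$, and no larger constant has this property.

*Proof:* For $p\le q$, theorem 5 gives

$$
e^*_{p,q}=e_q(0)=\frac{\Gamma(1+a\theta)^2}{\Gamma((2a+1)\theta)\,\Gamma(2-\theta)}, \tag{10}
$$

which equals $1$ when $p=q$. If $p<q$, then $2-\theta<1+a\theta<(2a+1)\theta$, so

$$
\begin{aligned}
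\partial_a\log e^*_{p,q}&=2\theta\big[\Psi(1+a\theta)-\Psi((2a+1)\theta)\big]<0,\\
\partial_\theta\log e^*_{p,q}&=2a\Psi(1+a\theta)+\Psi(2-\theta)-(2a+1)\Psi((2a+1)\theta)<0.
\end{aligned}
$$

If $q<q'\le p$, theorem 2 applied at $\epsilon_{\rm opt}(q)>0$ gives $e^*_{p,q'}>e^*_{p,q}$. If $q<p<p'$, then $f_p\in\mathcal N(q,p')$ with strict concavity in (A). Theorem 3 applied at $v_{p',q}>0$ gives $1\ge e^*_{p,q}>e^*_{p',q}$. This proves parts 1 and 2.

For $p>q$ we have $f_p\in\mathcal N(q,\infty)$. Theorem 3, the bound (3), and Markov's inequality for the Gamma distribution give

$$
\gamma_q\le e^*_{p,q}\le2/v_{p,q}.
$$

Thus $v_{p,q}$ increases to some $v_q\in(0,\infty)$. By continuity of (6), $e^*_{p,q}\to\mathcal E_q(0,v_q)\le\gamma_q$, and the lower bound forces equality. ∎

In particular, the advantage of quadric over standard SVR, observed in [4] for $p=2,\dots,6$, holds for every real $p\ge2$. The expression for $e_q(0)$ in (10) is valid for all $p$, and shows that least squares has efficiency asymptotic to $3/p$.

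### C. Sparsity Issues

The asymptotic fraction of support vectors is $\Pr(|X|>\epsilon)$ [4, theorem 5]. Let $\sigma$ be the standard deviation of the noise, and define

$$
I_\alpha(v)=\int_v^\infty\log^\alpha(u/v)\,u^{-1}e^{-u}\,du.
$$

**Theorem 7:** For fixed $q$, both $\nu_{\rm opt}$ and the fraction of support vectors at the optimum are strictly decreasing in $p>q$. As $p\to\infty$,

$$
\Pr(|X|>\epsilon_{\rm opt})\sim\frac{I_0(v_q)}{p},\qquad \nu_{\rm opt}\sim\frac{I_{q-1}(v_q)}{p^q},\qquad \frac{\epsilon_{\rm opt}}{\sigma}\to\sqrt3.
$$

*Proof:* The variable $U=|X|^p$ has the Gamma distribution with shape $\theta$, which is stochastically increasing in $\theta$. With $v=v_{p,q}$, the fraction is $\Pr(U>v)$ and $\nu_{\rm opt}=\mathbb E((U/v)^\theta-1)_+^a$. Both expressions are nondecreasing in $\theta$ and strictly decreasing in $v$, so monotonicity follows from part 3 of theorem 5.

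The first two limits follow by dominated convergence from $v_{p,q}\to v_q$, $\Gamma(\theta)\sim1/\theta$ and $((u/v)^\theta-1)/\theta\to\log(u/v)$. Finally, $\epsilon_{\rm opt}=v_{p,q}^\theta\to1$ and $\sigma^2=\Gamma(3\theta)/\Gamma(\theta)\to1/3$. ∎

## V. Numerical Results

From (6), using an integration by parts when $q=2$,

$$
\mathcal E_1(0,v)=\frac{e^{-2v}}{I_0(v)},\qquad \mathcal E_2(0,v)=\frac{I_0(v)^2}{I_2(v)}.
$$

Let $\ell=-\log v+\Psi(1)$. Expanding the identity

$$
\int_v^\infty(u/v)^z\,\frac{e^{-u}}{u}\,du=v^{-z}\Gamma(z)-\sum_{k\ge0}\frac{(-v)^k}{k!\,(k+z)}
$$

at $z=0$ gives

$$
I_0=\ell-\sum_{k\ge1}\frac{(-v)^k}{k\,k!},\qquad
\frac{I_2}{2}=\frac{\ell^3}{6}+\frac{\pi^2\ell}{12}-\frac{\zeta(3)}{3}-\sum_{k\ge1}\frac{(-v)^k}{k^3\,k!}.
$$

For $v<1$ the series alternate with decreasing terms. Seven terms give $I_0(0.61)=0.44535$, $I_0(0.28)=0.95731$ and $I_2(0.28)=1.00582$, each to within $10^{-5}$. Hence

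$$
\gamma_1>0.662,\qquad \gamma_2>0.911.
$$

Table I lists approximate values obtained from the stationarity condition for (7). No proof depends on the table.

**TABLE I.** Limiting constants for polynomial noise of high degree.

| | $v_q$ | $\gamma_q$ | $\lim p\Pr(\lvert X\rvert>\epsilon_{\rm opt})$ | $\lim p^q\nu_{\rm opt}$ |
|---|---|---|---|---|
| Standard ($q=1$) | 0.61 | 0.6629 | 0.45 | 0.45 |
| Quadric ($q=2$) | 0.28 | 0.9111 | 0.96 | 0.80 |

For higher orders there is a simple bound, which shows that $\gamma_q\to1$:

$$
\gamma_q\ge1-\frac{7}{4(q-1)^2}\qquad(q\ge2). \tag{11}
$$

To prove it, let $z$ be the coordinate $x$ minus its mean under $P_\infty$, and take $W=(1+z/a)_+^ae^{-z}\in[0,1]$ in (2). For $|z|\le a$ we have $e^{-z}\ge(1-z/a)^a$, so $W\ge(1-z^2/a^2)^a\ge1-z^2/a$. For $|z|>a\ge1$ the bound $W\ge1-z^2/a$ is trivial. Thus $1-\gamma_q\le a^{-2}\int z^4\,dP_\infty$. Since $e^x$ is Gamma with shape $2$, this integral is

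$$
\Psi'''(2)+3\Psi'(2)^2=\frac{\pi^4}{15}-6+3\Big(\frac{\pi^2}{6}-1\Big)^2<\frac74.
$$

## VI. Conclusion

We have shown that strict convexity of the reciprocal score makes the efficiency of monomial SVR strictly unimodal in both $\epsilon$ and $\nu$. For polynomial noise the optimum is unique, and the optimal width is positive exactly when $p>q$. This proves the conjecture of [4] and extends it to real exponents. We have also found the exact worst-case efficiency over each class $\mathcal N(q,p)$. For all polynomial noise of degree at least two, an optimally tuned quadric cost loses less than nine percent of the efficiency of maximum likelihood, while its fraction of support vectors is of order $1/p$.

## Appendix I: Proofs of Theorems

We first establish two preliminary results. The first uses the sign-change method of total positivity [12]. It was suggested by the fact that the ratios $\alpha\,\mathbb EY^{\alpha-1}/\mathbb EY^\alpha$ are concave in $\alpha$ when $Y$ is the exponential functional of a subordinator [13], although that fact is not used.

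**Theorem 8:** Let $f$ be regular with $m=1/s$ convex, and fix $t>0$. Let $\eta\in C^1[0,\infty)$ be strictly concave, with $\eta(0)=0$ and $\int_0^\infty y^{2a}|\eta(y)|g(t+y)\,dy<\infty$. For $-1<\alpha\le2a+1$ put

$$
S(\alpha)=\frac1{M_\alpha(t)}\int_0^\infty y^{\alpha-1}\eta(y)g(t+y)\,dy,\qquad K(\alpha)=\alpha S(\alpha).
$$

Then:

1. $S$ is strictly decreasing, and $S<\eta'(0)$.
2. $K$ is strictly concave on $[0,2a+1]$.
3. If $a>0$, then $K(2a+1)-K(2a)<K(a)-K(a-1)$.

*Proof:* The function $\eta(y)/y$ decreases strictly from $\eta'(0)$, and $S(\alpha)$ is its mean under the density proportional to $y^\alpha g(t+y)$. Increasing $\alpha$ multiplies this density by a strictly increasing function. Part 1 follows from Chebyshev's covariance inequality.

For part 2, take $0<\alpha_1<\alpha_2<\alpha_3\le2a+1$, and let $b+c\alpha$ agree with $K$ at $\alpha_1$ and $\alpha_3$. Then $b/\alpha+c$ agrees with $S$ at these points, so $b>0$ by part 1. Therefore

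$$
\varphi(y)=\eta(y)-cy-b\,m(t+y)
$$

is strictly concave. Since $mg=f$, (4) gives, for $\alpha>0$,

$$
\Lambda(\alpha):=\int_0^\infty y^{\alpha-1}\varphi(y)g(t+y)\,dy=\frac{M_\alpha(t)}{\alpha}\big(K(\alpha)-b-c\alpha\big).
$$

In particular $\Lambda(\alpha_1)=\Lambda(\alpha_3)=0$, so $\varphi$ changes sign on $(0,\infty)$. If it did so only once, at $y_0$, then $\Lambda(\alpha_3)-y_0^{\alpha_3-\alpha_1}\Lambda(\alpha_1)$ would be the integral of a nonzero function of constant sign, which is impossible. Hence there are $0<y_1<y_2$ such that $\varphi$ is positive on $(y_1,y_2)$ and negative outside $[y_1,y_2]$.

Choose $c_1,c_3$ so that $\chi(y)=y^{\alpha_2}-c_1y^{\alpha_1}-c_3y^{\alpha_3}$ vanishes at $y_1$ and $y_2$. The quotient $\chi(y)/y^{\alpha_1}$ is a strictly concave function of $y^{\alpha_3-\alpha_1}$, so $\chi$ has the same signs as $\varphi$. It follows that

$$
\Lambda(\alpha_2)=\int_0^\infty y^{-1}\chi(y)\varphi(y)g(t+y)\,dy>0.
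$$

This proves strict concavity on $(0,2a+1]$. It extends to $0$ because $K$ is continuous there.

If $a\ge1$, part 3 follows directly from part 2. If $0<a<1$, parts 1 and 2 give

$$
K(a)-K(a-1)=aS(a)+(1-a)S(a-1)>S(a)=\frac{K(a)-K(0)}{a}>K(2a+1)-K(2a). \qquad ∎
$$

The second result says that $\log s$ under $P$ is smaller than $\log s_p$ under $P_p$ in the dispersive order [14].

**Theorem 9:** Let $f$ be regular and satisfy (A) for some $1<p\le\infty$. Let $T$ be the increasing bijection carrying $P$ to $P_p$. Then, for $0<x<x'$,

$$
1\le\frac{s(x')}{s(x)}\le\frac{s_p(Tx')}{s_p(Tx)}.
$$

The second inequality is strict if the concavity in (A) is strict.

*Proof:* Condition (A) implies that $\log s$ is concave. If $s'$ were negative anywhere, $s$ would decay exponentially and $f$ would not tend to zero. So $s$ is nondecreasing, which is the first inequality.

Use the coordinate $u=-\log f(x)\in(u_0,\infty)$ and write $s(x)=\Phi(u)$. Then $du=s\,dx$ and $dP=\Phi(u)e^{-u}\,du/J$. Put $\kappa=1-1/p$. The derivative

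$$
\frac{d}{du}\Phi^{1/\kappa}=\frac1\kappa\,s^{1/\kappa-2}s'
$$

is a positive constant multiple of $(s^{1/(p-1)})'$, or of $(\log s)'$ when $p=\infty$. Thus $\Phi^{1/\kappa}$ is concave.

Fix $u$ with $\Phi'(u)>0$ and put $w=\kappa\Phi(u)/\Phi'(u)$. The tangent to $\Phi^{1/\kappa}$ at $u$ lies above this positive function. Therefore $u_0-u\ge-w$ and

$$
\Phi(u+r)\le\Phi(u)(1+r/w)^\kappa\qquad(r>u_0-u). \tag{12}
$$

Let $\rho$ be the $P$-mass to the left of $u$, so that $\rho'=d\rho/du=\Phi(u)e^{-u}/J$. Integrating (12) against $e^{-r}$ on each side of $r=0$ gives

$$
\frac{\rho}{\rho'}\le wA_-(w),\qquad \frac{1-\rho}{\rho'}\le wA_+(w),
$$

where

$$
A_-(w)=\int_0^1z^\kappa e^{w(1-z)}\,dz,\qquad A_+(w)=\int_1^\infty z^\kappa e^{w(1-z)}\,dz.
$$

Consequently

$$
\frac{d\log s}{d\rho}=\frac{\kappa}{w\rho'}\le\kappa\min\left\{\frac{A_-(w)}{\rho},\frac{A_+(w)}{1-\rho}\right\}. \tag{13}
$$

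For $f_p$ we have $u_0=0$ and $\Phi(u)\propto u^\kappa$, so all these inequalities are equalities. At the same mass $\rho$ there is thus $w_0>0$ with

$$
\frac{d\log s_p}{d\rho}=\frac{\kappa A_-(w_0)}{\rho}=\frac{\kappa A_+(w_0)}{1-\rho}.
$$

Now $A_-$ is increasing and $A_+$ is decreasing. Using the first term in (13) if $w\le w_0$ and the second otherwise, we obtain $d\log s/d\rho\le d\log s_p/d\rho$. This also holds where $\Phi'=0$, and integrating it proves the second inequality. Under strict concavity (12) is strict for $r\ne0$, so (13) and the conclusion are strict. ∎

We now prove the three theorems of section II.

*Proof of theorem 1:* Fix $t>0$, write $m=1/s$, and apply theorem 8 with $\eta(y)=1-m(t+y)/m(t)$. This function is strictly concave, and

$$
\eta(y)g(t+y)=g(t+y)-s(t)f(t+y), \tag{14}
$$

so the integrability condition holds. We claim that

$$
K(\alpha)=h_\alpha(t)-s(t)\qquad(-1<\alpha\le2a+1). \tag{15}
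$$

For $\alpha>0$ this follows from (4) and (14). For $\alpha=0$ both sides vanish.

For $\alpha<0$, first note that $m'$ is bounded on $[t/2,\infty)$. Indeed, it is nondecreasing. If it were unbounded, then eventually $m(x)\ge2x$, so $f(x)\ge cx^{-1/2}$ for some $c>0$, contradicting integrability. Hence $g'=-(1+m')s^2f$ is continuous and integrable on $[t/2,\infty)$. Fubini's theorem then gives $M_\alpha'(t)=\int_0^\infty y^\alpha g'(t+y)\,dy$.

The function (14) is bounded, is $O(y)$ at zero, and has derivative $g'(t+y)+s(t)g(t+y)$. Integration by parts therefore gives

$$
M_\alpha'(t)+s(t)M_\alpha(t)=-\alpha\int_0^\infty y^{\alpha-1}\eta(y)g(t+y)\,dy,
$$

which is (15).

For $\alpha>0$ we have $h_\alpha=\alpha M_{\alpha-1}/M_\alpha$, so $(\log h_\alpha)'=h_\alpha-h_{\alpha-1}$. If $a>0$, then (15) and part 3 of theorem 8 yield

$$
(\log R)'(t)=\big[K(2a+1)-K(2a)\big]-\big[K(a)-K(a-1)\big]<0.
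$$

If $a=0$, then $(\log h_0)'(t)=s'(t)/s(t)=\eta'(0)$, so $(\log R)'(t)=S(1)-\eta'(0)<0$.

Thus $R$ is strictly decreasing on $(0,\infty)$. By (3), $e_q$ tends to zero, so $R<2$ somewhere. Part 1 follows with $\epsilon_{\rm opt}=\inf\{t>0:R(t)<2\}$.

If $e_q'(0)\le0$, then $0<h_{2a+1}(0)\le2h_a(0)$. Hence $R(0+)\le2$ and $\epsilon_{\rm opt}=0$. If $e_q'(0)>0$, then zero is not a maximum. This proves part 2.

For part 3 put $a'=q'-1$. By (15) and theorem 8, the map $\alpha\mapsto h_\alpha(t)$ is strictly concave on $[0,2a'+1]$. Comparing its slopes on $[a,a']$ and $[2a+1,2a'+1]$ gives

$$
h_{2a'+1}-h_{2a+1}<2(h_{a'}-h_a).
$$

By (5), $e_{q'}'/e_{q'}<e_q'/e_q$ on $(0,\infty)$. If $\epsilon_{\rm opt}(q')>0$, then $e_q'>0$ at that point, so $\epsilon_{\rm opt}(q')<\epsilon_{\rm opt}(q)$. If $\epsilon_{\rm opt}(q')=0$ there is nothing to prove. ∎

The remaining two proofs share an observation about the minimiser $W$ in (2), which satisfies $\int W(1-W)\,dP=0$. Suppose that $s$ is strictly increasing and that $\epsilon$ is interior to its domain.

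- If $a=0$, then $W$ is positive, continuous and nonconstant on $(\epsilon,\infty)$. It must therefore equal $1$ at some point there.
- If $a>0$ and $W$ tends to zero at infinity, then $W$ vanishes at both ends of $(\epsilon,\infty)$ and must exceed $1$ somewhere. It therefore equals $1$ at two distinct points there.

We call these points *crossings*.

*Proof of theorem 2:* Put $a'=q'-1$ and $\tau=s^{1/a'}$. Since $\tau$ is convex, vanishes at zero and is positive elsewhere, it is strictly increasing and grows at least linearly. Let $W=\psi/s$ be the minimiser in (2), where $\psi=\lambda(x-\epsilon)_+^a$. As $a<a'$, $W$ tends to zero at infinity.

If $a>0$, let $x_1<x_2$ be crossings. If $a=0$, let $x_1=\epsilon$ and let $x_2$ be a crossing. Let $L$ be the line agreeing with $\tau$ at $x_1$ and $x_2$. It has positive slope, and $L(0)\le\tau(0)=0$. Hence $L_+^{a'}=\lambda'(x-\epsilon')_+^{a'}$ for some $\lambda'>0$ and $\epsilon'\ge0$. Moreover,

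$$
\tau\le L<\psi^{1/a'}\ \text{ on }(x_1,x_2),\qquad \psi^{1/a'}\le L_+\le\tau\ \text{ outside }[x_1,x_2].
$$

The comparisons with $\tau$ follow from convexity. For $a>0$, those with $\psi^{1/a'}$ hold because this function is zero below $\epsilon$, is strictly concave above $\epsilon$, and agrees with $L$ at $x_1$ and $x_2$. For $a=0$, they hold because it is zero below $x_1$ and equals $L(x_2)$ above $x_1$.

Thus $|L_+^{a'}-s|\le|\psi-s|$ almost everywhere, with strict inequality on $(x_1,x_2)$. The result follows from (2). ∎

*Proof of theorem 3:* Let $t=v^{1/p}$, or $t=\log v$ if $p=\infty$. Let $W_0(\xi)=\lambda_0(\xi-t)_+^a/s_p(\xi)$ be the minimiser in (2) for $f_p$, and let $T$ be as in theorem 9. We construct a function $W$ of the form in (2) for $f$ such that

$$
|1-W(x)|\le|1-W_0(Tx)|\qquad(x>0). \tag{16}
$$

Under strict concavity, (16) will be strict on an interval. Since $T$ carries $P$ to $P_p$, the theorem then follows from (2).

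Suppose first that $a=0$. Let $Tx_2$ be a crossing of $W_0$, and put $\epsilon=T^{-1}t$ and $W(x)=\mathbf 1\{x>\epsilon\}\,s(x_2)/s(x)$. Then $W_0(Tx)=\mathbf 1\{x>\epsilon\}\,s_p(Tx_2)/s_p(Tx)$. Theorem 9 gives (16) and its strict form.

Now suppose that $a>0$. Since $a<p-1$, $W_0$ tends to zero at infinity, so it has crossings $Tx_1<Tx_2$. By (B), the function $\tau=s^{1/a}$ is convex and strictly increasing, with $\tau(0)=0$. Let $L$ be its secant line at $x_1,x_2$, and put

$$
V(x)=\frac{L(x)}{\tau(x)},\qquad V_0(\xi)=\frac{\lambda_0^{1/a}(\xi-t)}{s_p(\xi)^{1/a}}.
$$

As in the previous proof, $W=V_+^a$ has the form in (2), with $\epsilon\ge0$. Also $W_0=(V_0)_+^a$, and the numerator of $V_0$ is the secant line of $s_p^{1/a}$ at $Tx_1,Tx_2$. Convexity gives $V\ge1$ on $[x_1,x_2]$ and $V\le1$ elsewhere, and both sides of (16) vanish at $x_1$ and $x_2$. It therefore suffices to prove

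$$
V(x)\le V_0(Tx)\ \text{ on }(x_1,x_2),\qquad V(x)\ge V_0(Tx)\ \text{ outside }[x_1,x_2]. \tag{17}
$$

Put $\delta=a/(p-1)\in[0,1)$. Let $B(r)=(r^\delta-1)/\delta$, with $B=\log$ if $\delta=0$. Its inverse $C$ is increasing and strictly convex. For $b_1<b_2$ in the domain of $C$, define the slope and intercept of the secant of $C$:

$$
D=\frac{C(b_2)-C(b_1)}{b_2-b_1},\qquad H(b_1,b_2)=C(b_1)-b_1D=C(b_2)-b_2D. \tag{18}
$$

The slope $D$ is positive and strictly increasing in each argument.

Fix $x\notin\{x_1,x_2\}$, write $x=(1-\mu)x_1+\mu x_2$, and set

$$
b_i=B\!\left(\Big[\frac{s(x_i)}{s(x)}\Big]^{1/a}\right),\qquad
b_i^0=B\!\left(\Big[\frac{s_p(Tx_i)}{s_p(Tx)}\Big]^{1/a}\right).
$$

Then

$$
V(x)=(1-\mu)C(b_1)+\mu C(b_2)=H(b_1,b_2)+D\,\big[(1-\mu)b_1+\mu b_2\big]. \tag{19}
$$

By (A), the function $x'\mapsto B([s(x')/s(x)]^{1/a})$ is concave, and it vanishes at $x'=x$. So the bracket in (19) is nonpositive if $0<\mu<1$ and nonnegative otherwise. For $f_p$ the corresponding function is affine and the bracket vanishes, which gives $V_0(Tx)=H(b_1^0,b_2^0)$.

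By theorem 9, $b_i^0$ has the same sign as $b_i$ and $|b_i^0|\ge|b_i|$. Move the arguments of $H$ from $b_i$ to $b_i^0$ one at a time. At each step use the expression in (18) that involves the fixed argument.

- If $x_1<x<x_2$, then $b_1<0<b_2$. Raising $b_2$ and lowering $b_1$ both increase $H$.
- If $x<x_1$, then $0<b_1<b_2$. Raising $b_2$ and then raising $b_1$ both decrease $H$.
- If $x>x_2$, then $b_1<b_2<0$. Lowering $b_1$ and then lowering $b_2$ both decrease $H$.

Together with (19), this proves (17). Under strict concavity $|b_i^0|>|b_i|$, so (17), and hence (16), is strict on $(x_1,x_2)$. ∎
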